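# Sharp mixture inequalities for hidden Markov models with Poisson and Gaussian emissions. Application to the minimal penalty

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chambaz, Garivier & Gassiat (2009) bounded the regret of a mixture code for hidden Markov models with Poisson or Gaussian emissions. They deduced that this code identifies the order once a penalty of size $k^3\log n$ is added. We determine the best possible regret bound up to $o(1)$. We then prove an almost sure two-sided mixture inequality which holds for all orders $k$ at once, with exact constants in wide ranges of $k$ growing with $n$. When the states have distinct means, it shows that the minimal penalty for their mixture estimator is negative: the threshold is $-\frac k4\log\frac nk$, and no bound on the order is needed.

*Key words:* marginal likelihood, minimax regret, minimum description length, order estimation

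## 1 Introduction

The order of a hidden Markov model (HMM) is the least number of hidden states that can produce its law. The minimum description length (MDL) principle estimates it by attaching a code to each order and keeping the code that compresses the data best. This rule is hard to analyse because an overfitted HMM is not identifiable, and because its hidden chain may mix arbitrarily slowly.

Chambaz, Garivier & Gassiat (2009), hereafter CGG, extended the finite alphabet approach of Gassiat & Boucheron (2003) to Poisson and Gaussian emissions. For a mixture $q_k$ over the $k$-state model, of dimension $D(k)$, their Theorems 1 and 2 give
$$\sup_\theta\log g_\theta(X_1^n)-\log q_k(X_1^n)\le \tfrac12D(k)\log n+\text{a random remainder}.$$
Their Theorem 6 deduces that the minimizer of $-\log q_k+\mathrm{pen}(n,k)$ over all $k\ge1$ is almost surely (a.s.) consistent, for a penalty of size $k^3\log n$ in the HMM case. They remark that this over-penalizes, and they recall that for Markov chains the unpenalized rule can fail (Csiszár & Shields, 2000).

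The optimal constant in a regret bound is known for regular families (Rissanen, 1996; Takeuchi & Barron, 2024), for memoryless sources (Xie & Barron, 2000) and for Markov chains (Jacquet & Szpankowski, 2004). For HMMs we know only of bounds, such as those of Han, Jiang & Wu (2024).

Later work on order estimation has mostly concerned penalized likelihood; see (Gassiat & van Handel, 2013; Lehéricy, 2019; Mendes, 2026). On the Bayesian side, Chambaz & Rousseau (2008) treat independent and identically distributed (i.i.d.) observations, using either a bound on the order or the first local maximum in $k$. Gassiat & Rousseau (2014) estimate the order of an HMM inside a fixed larger model, with priors that vanish fast at the boundary. Chen, Fuh & Kao (2024) compare marginal likelihoods of HMMs of fixed orders. The cost of superfluous components in a fixed model is studied by Watanabe (2009) and Rousseau & Mengersen (2011). None of these Bayesian results describes $q_k$ when $k$ grows with $n$.

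We prove three results.

- The best possible right-hand side above is $\frac12D(k)\log\frac n{2\pi}+\log J_k+o(1)$, where $J_k$ is the Jeffreys volume of the model divided by $k!$. The singularities contribute nothing to it.
- If the true order is $k_0$ and the true means are distinct, then a.s. $\log(q_{k_0}/q_k)$ is of exact order $(k-k_0)\log(1+n/k)$, simultaneously for all $k>k_0$. The constant is $1/4$ for i.i.d. mixtures and $k=o(n)$. It is $k_0/2$ for HMMs with dependent observations and $\log n\ll k\ll n$.
- Under the same hypothesis, the penalty of CGG can be replaced by zero, and even by a reward. We find the critical size of the reward.

*Organization of the paper*

Section 2 states and proves the mixture inequalities (Theorems 1 and 2). Section 3 derives the minimal penalty (Theorem 9) and shows that the hypothesis of distinct means cannot be dropped there. Auxiliary lemmas are proved in Appendices A and B.

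## 2 Mixture inequalities

*The models and the code*

In example **GE**, $f_m$ is the Gaussian density with mean $m\in\mathbb M=\mathbb R$ and known variance $\sigma^2$, and $w$ is the $N(0,\tau^2)$ density. In example **PE**, $f_m$ is the Poisson density with mean $m\in\mathbb M=(0,\infty)$, and $w(m)\propto m^{-1/2}e^{-\tau m}$.

Let $\theta=(\mathbf p,\mathbf m)$ with $\mathbf m\in\mathbb M^k$. In the *HMM model*, $(Z_t)_{t\ge0}$ is a Markov chain on $[k]=\{1,\dots,k\}$ with transition matrix $\mathbf p$ and uniform initial law, and $D(k)=k^2$. In the *i.i.d. model*, the $Z_t$ are independent with law $\mathbf p$, and $D(k)=2k-1$; we also view $\mathbf p$ as a matrix with equal rows. Given $Z$, the $X_t$ are independent with densities $f_{m_{Z_t}}$. The density of $X_1^n$ is $g_\theta$.

We use the prior $\nu_k$ of CGG. The rows of $\mathbf p$ (a single row in the i.i.d. model) are independent Dirichlet$(1/2,\dots,1/2)$ vectors. Independently, the means are i.i.d. with density $w$ on the whole of $\mathbb M$, as in their computations (11) and (15). Put
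$$q_k(x_1^n)=\int g_\theta(x_1^n)\,d\nu_k(\theta),\tag{1}$$
and let $Q_k$ be the joint law of $(\theta,Z,X)$ when $\theta\sim\nu_k$.

*The optimal worst-case inequality*

Let $\mathcal C\subset\mathbb M$ be a compact interval of positive length, and let $\Theta_k$ be the set of parameters with means in $\mathcal C$. We regard $\Theta_k$ as a subset of $\mathbb R^{D(k)}$. Let $I(\theta)$ be the Fisher information per observation.

**Theorem 1 (worst case)** *Fix $k\ge1$. In both models and both examples, there is a constant $C_k$ such that, for all $n$ and $x_1^n$,*
$$\sup_{\theta\in\Theta_k}\log g_\theta(x_1^n)-\log q_k(x_1^n)\le\frac{D(k)}2\log n+C_k.\tag{2}$$
*Moreover $J_k=\frac1{k!}\int_{\Theta_k}\sqrt{\det I(\theta)}\,d\theta$ is positive and finite, and*
$$\min_q\sup_{x_1^n}\Big\{\sup_{\theta\in\Theta_k}\log g_\theta(x_1^n)-\log q(x_1^n)\Big\}=\frac{D(k)}2\log\frac n{2\pi}+\log J_k+o(1),\tag{3}$$
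*where $q$ ranges over all probability densities.*

*A two-sided inequality for all orders*

Now let the data have law $P_0$, with $k_0$ states and parameter $(\mathbf p^0,\mathbf m^0)$. We assume:

**(H)** The means $m^0_1,\dots,m^0_{k_0}\in\mathbb M$ are distinct and $\mathbf p^0$ is irreducible.

The initial law is arbitrary, and $\mathbf p^0$ may have zero entries or be periodic. Every finite i.i.d. mixture, written with the fewest components, satisfies (H). Set
$$\Lambda_n(k)=\log q_{k_0}(X_1^n)-\log q_k(X_1^n),\qquad r_n(k)=(k-k_0)\log(1+n/k).$$

**Theorem 2 (all orders at once)** *Assume (H), in example **GE** or **PE**. There are $c,C>0$, and for each $\eta>0$ there is $\delta>0$, such that the following hold $P_0$-a.s. for all large $n$.*

*(i) In both models, $\Lambda_n(k)\ge cn$ for $k<k_0$, and*
$$c\,r_n(k)\le\Lambda_n(k)\le C\,r_n(k)\quad\text{for all }k>k_0.$$

*(ii) In both models, $\Lambda_n(k)\ge(\frac14-\eta)r_n(k)$ for all $k_0<k\le\delta n$.*

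*(iii) In the i.i.d. model, $\Lambda_n(k)\le(\frac14+\eta)r_n(k)$ for all $k_0<k\le\delta n$. In the HMM model with $k_0=1$, this bound holds for each fixed $k\ge2$.*

*(iv) In the HMM model, if the rows of $\mathbf p^0$ are not all equal, then*
$$\Big|\frac{\Lambda_n(k)}{r_n(k)}-\frac{k_0}2\Big|\le\eta\quad\text{for all }\ \delta^{-1}\log n\le k\le\delta n.$$

*Comment*

Inequality (2) is a simple refinement of the bound of CGG; the substance of Theorem 1 is (3). The minimum in (3) is attained by the normalized maximum likelihood (Shtarkov, 1987), and we do not claim that a mixture attains it. Theorem 2 shows that on typical data the cost of superfluous states is linear in their number, up to the logarithmic factor, although the dimension of the HMM model is quadratic.

Both proofs use the following test functions. For $m\in\mathbb M$, let $\gamma(m)$ be the index of a nearest true mean, and let $\xi(m)$ be $m-m^0_{\gamma(m)}$ truncated to $[-1,1]$. Write $\bar\varphi(m)=\int\varphi f_m$.

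**Lemma 3** *Given distinct $m_1^0,\dots,m^0_{k_0}$, there are bounded functions $\psi,u_a,v_a$ $(a\le k_0)$ such that $\bar\psi(m^0_a)=0$ and, for all $m$,*
$$\bar\psi(m)\ge\xi(m)^2,\qquad |\bar u_a(m)-\mathbb 1\{\gamma(m)=a\}|+|\bar v_a(m)-\xi(m)\mathbb 1\{\gamma(m)=a\}|\le C\xi(m)^2.$$

This is a dual form of the local geometry inequalities of Gassiat & van Handel (2014) and Gassiat & Rousseau (2014). It is proved in Appendix A by Hermite interpolation, a device used for mixtures by Wu & Yang (2020).

From now on $c,C$ denote positive constants that may change from line to line. They do not depend on $n$, nor on $k$ unless $k$ is fixed.

*Proof of Theorem 1*

Write $D=D(k)$, and let $g_\theta(z,x)$ and $q_k(z,x)$ be the joint densities of the hidden path and the observations.

*Step 1: complete data.* The Krichevsky–Trofimov inequality (Davisson et al., 1981; equation (9) in CGG) states that $P_\theta(z)\le Cn^{(D-k)/2}Q_k(z)$.

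Consider a state carrying $N\le n$ observations with average $\bar x$. Their log-likelihood has derivative $N(\bar x-m)/\sigma^2$ in **GE** and $N(\bar x-m)/m$ in **PE**. Starting from $m\in\mathcal C$, a move of length at most $cn^{-1/2}$ in the direction of $\bar x$ therefore lowers it by at most $C$. These moves have prior mass at least $cn^{-1/2}$. Multiplying over the states,
$$\sup_{\theta\in\Theta_k}g_\theta(z,x)\le Cn^{D/2}q_k(z,x).\tag{4}$$
Summing over $z$ gives (2).

*Step 2: small sets contribute little.* Put $S_n(A)=\int\sup_{\theta\in A}g_\theta$. The left-hand side of (3) equals $\log S_n(\Theta_k)$ (Shtarkov, 1987). We claim that, for closed $A\subset\Theta_k$,
$$\limsup_n n^{-D/2}S_n(A)\le C\nu_k(A).\tag{5}$$
Indeed, $n^{-D/2}S_n(A)$ is at most the $Q_k$-expectation of
$$Y_n=n^{-D/2}\sup_{\theta'\in A}g_{\theta'}(Z,X)/q_k(Z,X),$$
and $Y_n\le C$ by (4). Condition on a value $\theta\notin A$ with positive transition probabilities. The functions $\theta'\mapsto n^{-1}\log[g_{\theta'}(Z,X)/g_\theta(Z,X)]$ are concave, and converge a.s. to a function with a strict maximum at $\theta$. Hence $\sup_Ag_{\theta'}(Z,X)/g_\theta(Z,X)\to0$. Applying (4) with an interval that contains the means of $\theta$, we get $Y_n\to0$. Dominated convergence gives (5).

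*Step 3: regular points.* By symmetry we may restrict $\theta$ to $\Theta^{\le}=\{\theta\in\Theta_k:m_1\le\dots\le m_k\}$. Let $U$ be the interior of this set. We use two known facts about $\theta\in U$. First, under $P_\theta$ and uniformly over bounded $h$,
$$\log\frac{g_{\theta+h/\sqrt n}}{g_\theta}(X_1^n)=h^\top\Delta_n-\tfrac12h^\top I(\theta)h+o_P(1),\qquad\Delta_n\Rightarrow N(0,I(\theta)).\tag{6}$$
Second, if $I(\theta)$ is nonsingular, the maximum likelihood estimator $\hat\theta$ over $\Theta^\le$ satisfies $\hat\theta-\theta=O_P(n^{-1/2})$. Both are classical in the i.i.d. model. For HMMs see Leroux (1992) and Bickel, Ritov & Rydén (1998), and Douc, Moulines & Rydén (2004) for nonstationary initial laws.

We check that $I(\theta)$ is nonsingular. Suppose $h^\top I(\theta)h=0$. By (6), for each real $s$ the laws of $X_1^n$ under $\theta$ and $\theta+sh/\sqrt n$ merge in total variation. Let $\varphi$ be bounded, and let $\mu(\theta')$ be the stationary mean of $\varphi(X_1,X_2)$. By geometric ergodicity, $n^{-1/2}\sum_t[\varphi(X_{t-1},X_t)-\mu(\theta')]$ is bounded in $L^2(P_{\theta'})$, uniformly for $\theta'$ near $\theta$. So $s\,\partial_h\mu(\theta)$ is bounded in $s$, which forces $\partial_h\mu(\theta)=0$.

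Now apply Lemma 3 to the means of $\theta$, and let $\pi$ be the stationary law. The choice $\varphi=u_a\otimes u_b$ gives $\partial_h(\pi_ap_{ab})=0$, and $\varphi=v_a\otimes1$ gives $\partial_hm_a=0$. Thus $h=0$.

Put $j(\theta)=(2\pi)^{-D/2}\sqrt{\det I(\theta)}$, and $K=[-M,M]^D$ for an integer $M$. It remains to prove that $n^{-D/2}S_n(\Theta^\le)\to\int_Uj$.

*Step 4: lower bound.* Let $\hat K=(\hat\theta+K/\sqrt n)\cap U$. By Fubini's theorem,
$$S_n(\Theta^\le)=\int_UE_\theta\Big[\mathbb 1\{\theta\in\hat K\}\frac{g_{\hat\theta}(X_1^n)}{\int_{\hat K}g_{\theta'}(X_1^n)\,d\theta'}\Big]d\theta.$$
On $\{\theta\in\hat K\}$, bound the numerator below by (6) with $h=I(\theta)^{-1}\Delta_n$. Bound the denominator above by (6) and a Gaussian integral over $\mathbb R^D$. The ratio is then at least $n^{D/2}(j(\theta)-o_P(1))$. Fatou's lemma, followed by $M\to\infty$, gives
$$\liminf n^{-D/2}S_n(\Theta^\le)\ge\int_Uj.$$
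In particular $\int_Uj<\infty$, by (2).

*Step 5: upper bound.* Let $U_\eta$ be the set of points of $U$ at distance more than $\eta$ from $\partial U$. Each point of $U_\eta$ belongs to $\theta+K/\sqrt n$ for a set of $\theta$ of volume $(2M/\sqrt n)^D$. So, for large $n$,
$$n^{-D/2}S_n(U_\eta)\le(2M)^{-D}\int_{U_{\eta/2}}E_\theta\sup_{h\in K}\frac{g_{\theta+h/\sqrt n}}{g_\theta}\,d\theta.$$
By concavity of the complete log-likelihood, the supremum is at most $E_\theta[e^{M\|\Delta'_n\|_1}\mid X_1^n]$, where $\sqrt n\,\Delta_n'$ is the complete-data score. This score is a martingale whose increments have bounded conditional exponential moments. The supremum is therefore bounded in $L^2$, uniformly in $n$ and $\theta\in U_{\eta/2}$. By (6), its expectation converges boundedly to
$$\Phi_M(\theta)=j(\theta)\int_{\mathbb R^D}\sup_{h\in K}e^{-(y-h)^\top I(\theta)(y-h)/2}\,dy.$$
Splitting $K$ into cubes of side 2 gives $\Phi_M\le M^D\Phi_1$. Also $(2M)^{-D}\Phi_M\to j$ as $M\to\infty$. Hence $\limsup n^{-D/2}S_n(U_\eta)\le\int_Uj$. Finally, apply (5) to $\Theta^\le\setminus U_\eta$, whose prior mass tends to 0 with $\eta$. □

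*Proof of Theorem 2*

As in Chambaz & Rousseau (2008), we compare the mass that different priors give to data resembling $P_0$. We compute this mass from hidden paths and one-step conditional expectations, so no mixing property of the competing chains is needed.

By conditioning and relabelling, assume that $Z_0=1$ under $P_0$. Let $g_0$ be the true density, $\pi$ the stationary law of $\mathbf p^0$, and $F_{ab}=\pi_ap^0_{ab}$. Let $\kappa$ be the period, and let $\chi(a)\in\mathbb Z/\kappa\mathbb Z$ be the phase of $a$, so that $\chi(Z_t)\equiv t$. Among the pairs $(a,b)$, let

- $e_+$ count those with $p^0_{ab}>0$,
- $e_1$ count those with $\chi(b)\ne\chi(a)+1$,
- $e_0$ count the others.

Set $D_0=e_++e_1+e_0/2$ in the HMM model and $D_0=2k_0-1$ in the i.i.d. model.

We record three elementary tools. First, a Markov chain can be generated from independent i.i.d. lists of successors, one list per state (Billingsley, 1961). Second, a binomial variable $Y$ with mean $\mu$ satisfies
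$$P(Y\ge2\mu+y)\le e^{-y},\qquad P(Y\le\mu/2-y)\le e^{-y}.\tag{7}$$
Third, for fixed $a_j\ge0$ and $\lambda>0$,
$$\nu_k\Big(\sum_jp_{ij}a_j\le\lambda\Big)\le2e^k\prod_j(1+a_j/\lambda)^{-1/2}.\tag{8}$$
To see (8), write $p_{ij}=G_j/\sum_lG_l$ with i.i.d. Gamma variables of shape $1/2$ and scale 1. Their sum is independent of the row, and is at most $k$ with probability at least $1/2$. So the left-hand side is at most $2P(\sum_j G_ja_j\le k\lambda)$, and Chernoff's bound applies.

Let $\varepsilon=n^{-1/2}\log n$. Let $T_n$ be the event that, for all $a,b$, each of
$$\frac1n\sum_t\psi(X_t),\quad\frac1n\sum_tv_a(X_t),\quad\frac1n\sum_{t\ge2}u_a(X_{t-1})u_b(X_t)-F_{ab},\quad\frac1n\sum_{t\not\equiv\chi(a)}u_a(X_t)$$
is at most $\varepsilon$ in absolute value. By Hoeffding's inequality given $Z$, and the law of the iterated logarithm for finite chains, $T_n$ occurs eventually $P_0$-a.s.

Under $Q_k$, let $N_{ij}$ be the number of $t<n$ with $(Z_t,Z_{t+1})=(i,j)$, and let $N_i=\sum_jN_{ij}$. Call $\gamma_j=\gamma(m_j)$ the *class* of $j$. Let $\varepsilon\le\lambda\le1$. Apply Hoeffding's inequality given $(\theta,Z)$, separating even and odd $t$ in the third sum, and then Lemma 3. Outside an event of probability $Ce^{-cn\lambda^2}$, the event $T_n$ implies
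$$\sum_jN_j\xi(m_j)^2\le Cn\lambda,\qquad\Big|\sum_{\gamma_j=a}N_j\xi(m_j)\Big|\le Cn\lambda,\tag{9}$$
$$\Big|\sum_{\gamma_i=a,\ \gamma_j=b}N_{ij}-nF_{ab}\Big|\le Cn\lambda,\tag{10}$$
$$\#\{t<n:\chi(\gamma_{Z_t})\not\equiv t\}\le Cn\lambda.\tag{11}$$
Taking $\lambda$ to be a small constant in (10) gives
$$Q_k(T_n,\ \text{some class is visited fewer than }cn\text{ times})\le Ce^{-cn}.\tag{12}$$

The next three propositions bound the probability of typical data in three ranges of $k$.

**Proposition 4 (any order)** *For all $k\ge1$ and $\varepsilon\le\lambda\le1/2$,*
$$Q_k(T_n)\le\big(C\sqrt\lambda\log(1/\lambda)\big)^k+e^{-cn\lambda^2}.$$

*Proof.* Let $H=\min_i\sum_jp_{ij}\xi(m_j)^2$. Given $\theta$ and the past of $(Z,X)$, the mean of $\psi(X_t)$ is at least $H$. If $H>2\lambda$, Azuma's inequality gives $P_\theta(T_n)\le e^{-cn\lambda^2}$.

Since $w$ is bounded near the true means, $\nu_k(|\xi(m_j)|\le y)\le Cy$ for all $y>0$. Consequently
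$$E\big(1+\xi(m_j)^2/(2\lambda)\big)^{-1/2}\le C\sqrt\lambda\log(1/\lambda).$$
Now bound $\nu_k(H\le2\lambda)$ by (8), the independence of the means, and a union bound over the rows. □

**Proposition 5 (fixed order)** *For each fixed $k\ge k_0$,*
$$Q_k(T_n)\le n^{-D_0/2-(k-k_0)/4+o(1)}.$$

*Proof.* Take $\lambda=\varepsilon$ in (9)–(11). The exceptional probability is then smaller than any power of $n$. We may fix the class map $j\mapsto\gamma_j$ and the most visited state $j_a$ of each class, which we call its *representative*. By (10), $N_{j_a}\ge cn$.

*The means.* Given $Z$, the first part of (9) imposes $\xi(m_j)^2\le Cn\varepsilon/N_j$. Given also the other means, the second part confines $m_{j_a}$ to an interval of length $C\varepsilon$ near $m_a^0$. So the conditional probability of (9) with this class map is at most
$$C\varepsilon^{k_0}\prod_{j\notin\{j_1,\dots,j_{k_0}\}}\min\Big\{1,\Big(\frac{n\varepsilon}{N_j+1}\Big)^{1/2}\Big\}.\tag{13}$$

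*The i.i.d. model.* By Stirling's formula, a vector of counts has probability at most $Cn^{1-k/2}\prod_j(N_j+1)^{-1/2}$. Given the other counts, (10) leaves $O((n\varepsilon)^{k_0-1})$ choices for those of the representatives. Multiplying by (13) and summing gives $C\varepsilon^{2k_0-1+(k-k_0)/2}(\log n)^{k-k_0}$, as required.

*The HMM model: reduction to a dimension count.* The successor lists and Stirling's formula show that a matrix of counts has probability at most
$$C\prod_i(N_i+1)^{1-k/2}\prod_{i,j}(N_{ij}+1)^{-1/2}.\tag{14}$$
By Lemma 11 in Appendix B, we may assume that
$$N_{j_aj_b}\le C\log^2n\quad\text{whenever }\chi(b)\ne\chi(a)+1.\tag{15}$$
We must sum the product of (13) and (14) over the count matrices satisfying (10) and (15).

Group these matrices according to $Z_0$, $Z_n$ and the dyadic size of each $N_{ij}+1$. There are $n^{o(1)}$ groups, so it suffices to treat one group for each $n$. Passing to subsequences, we may assume that $N_{ij}+1=n^{x_{ij}+o(1)}$ in this group, with fixed $x_{ij}\in[0,1]$.

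For $0\le s<1$, let $G_s$ be the directed graph with edges $\{(i,j):x_{ij}>s\}$ and vertices $\{i:\max_jx_{ij}>s\}$. The head of each edge is a vertex, because the entrances to and exits from a state differ by at most one. Write $v=v(s)$ for the number of vertices, $|G_s|$ for the number of edges, and $\mu=v^2-|G_s|$ for the number of missing edges.

Call $\{(i,j):\gamma_i=a,\gamma_j=b\}$ a *block*, and call it positive if $p^0_{ab}>0$. By (10), $G_s$ contains all representatives and meets every positive block. For $s\ge1/2$ it meets no other block.

A *circulation* is a real matrix whose $i$th row and $i$th column have equal sums for each $i$. Let $W_s$ be the space of circulations supported on $G_s$ with total sum zero and, when $s\ge1/2$, with all block sums zero.

The difference of two matrices of the group satisfies the linear equations defining $W_s$ up to errors $n^{s+o(1)}$. It therefore lies within $n^{s+o(1)}$ of $W_s$. So for $s<s'$, a subset of the group of diameter at most $n^{s'}$ splits into $n^{(s'-s)\dim W_s+o(1)}$ subsets of diameter at most $n^s$. Apply this to consecutive points of $\{0,\frac12,1\}\cup\{x_{ij}\}$. The group has at most
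$$n^{\int_0^1\dim W_s\,ds+o(1)}$$
elements. Together with (13) and (14), this bounds its contribution by $n^{\int_0^1\Psi(s)ds+o(1)}$, where
$$\Psi(s)=\dim W_s-\frac{|G_s|}2+\Big(1-\frac k2\Big)v-\frac{v+k_0}2\,\mathbb 1\{s\ge1/2\}.$$

*Levels $s\ge1/2$.* The space $W_s$ is the orthogonal complement in $\mathbb R^{G_s}$ of the functions
$$(i,j)\mapsto y_j-y_i+\omega_{\gamma_i\gamma_j}.$$
Here $\omega$ is indexed by the positive blocks, and $y$ may be taken to vanish at the representatives. Let $h$ be the dimension of the space of pairs $(y,\omega)$ for which this function vanishes on $G_s$. Then
$$\dim W_s=|G_s|-(v-k_0)-e_++h.$$

In such a pair $y$ determines $\omega$, since $G_s$ meets every positive block. Fix a vertex $i$ with $o_i$ out-neighbours, and let $z_i$ be the number of zeros in row $\gamma_i$ of $\mathbf p^0$. The out-neighbours lie in at most $k_0-z_i$ classes, and $y$ is constant on those in any one class. This gives at least $o_i-(k_0-z_i)$ independent constraints on $y$. Hence $v-o_i\ge h+z_i$.

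Summing over $i$ gives $\mu\ge vh+e_0+e_1$. As $h=0$ when $v=1$, we obtain $\mu\ge2h+e_0+e_1$. Therefore
$$\Psi(s)=h-\frac\mu2-e_+-\frac{v(k-v)+v-k_0}2\le-e_+-\frac{e_0+e_1}2-\frac{k-k_0}2.\tag{16}$$

*Levels $s<1/2$.* Now let $h+1$ be the number of connected components of $G_s$, ignoring orientation. The circulations on $G_s$ form a space of dimension $|G_s|-v+h+1$. Any limit point of $(N_{ij}/n)$ belongs to it and has total sum 1. Thus $\dim W_s=|G_s|-v+h$.

Joining each vertex to its representative would connect the graph, because $\mathbf p^0$ is irreducible. Hence $h\le v-k_0$. We claim that at least $2h$ missing edges involve a vertex that is not a representative. If all representatives lie in one component, each other component supplies two. Otherwise, each of the $v-k_0$ other vertices is disconnected from some representative and supplies two.

By (15), $e_1$ further edges between representatives are missing. So $\mu\ge2h+e_1$, and
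$$\Psi(s)=h-\frac\mu2-\frac{v(k-v)}2\le-\frac{e_1}2.\tag{17}$$
Integrating (16) and (17) gives $\int_0^1\Psi\le-D_0/2-(k-k_0)/4$. □

For the last range, consider the HMM model and suppose that the rows of $\mathbf p^0$ are not all equal. Fix $a,b$ with $F_{ab}\ne\pi_a\pi_b$. For $2\log n\le k\le n/e$, put $L=\log(n/k)$ and cut time into windows of length $\ell=\lceil AL\rceil$. Call a complete window *flat* if the empirical covariance of the pairs $(u_a(X_{t-1}),u_b(X_t))$ inside it is at most $|F_{ab}-\pi_a\pi_b|/2$ in absolute value.

Under $P_0$, given the past, a window is flat with probability at most $Ce^{-c\ell}$. This follows from Hoeffding's inequality and exponential concentration for finite irreducible chains. Choose the constant $A$ so that this probability is at most $k/n$.

Let $T_{n,k}$ be the event that $T_n$ holds and at most $3k$ windows are flat. In all other cases put $T_{n,k}=T_n$. By (7) and the Borel–Cantelli lemma, $P_0$-a.s. all the events $T_{n,k}$, $k\ge1$, hold for large $n$.

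**Proposition 6 (large order)** *In this setting, for each small $\eta>0$ there is $\delta>0$ such that, for large $n$ and $\delta^{-1}\log n\le k\le\delta n$,*
$$Q_k(T_{n,k})\le\exp\{-(1-6\eta)k_0kL/2\}.$$

*Proof.* Taking $\delta$ small makes both $L$ and $k/L$ as large as we wish. We may discard events of probability $O(e^{-k_0kL})$, including the event in (12). Write $p(i,B)=\sum_{j\in B}p_{ij}$, and let $\zeta\in(0,\eta)$ be a small constant.

*Most states form a set on which the observations look independent.* Let $\alpha=k^{-1}\sum_j\bar u_b(m_j)$. Starting from $B=[k]$, delete states one at a time until every $i\in B$ satisfies
$$\Big|\sum_jp_{ij}\bar u_b(m_j)-\alpha\Big|\le\zeta,\qquad p(i,B)\ge1-\zeta.\tag{18}$$
Let $M\le\zeta k/2$. Suppose that at least $M$ states are deleted, and let $S$ consist of the first $M$. Each $i\in S$ violates the first condition or has $p(i,S)>\zeta$.

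For fixed $S$ and $\mathbf m$, these events are independent over $i$. Each has probability at most $4e^{-c_\zeta k}$, by Bernstein's inequality in the Gamma representation. So $M$ deletions have probability at most $2^k(4e^{-c_\zeta k})^M$. Take $M=\lceil A'L\rceil$, with $A'$ so large that this event may be discarded. Then $|B|>k-M\ge(1-\eta)k$.

*The set $B$ is rarely visited.* Condition on $\theta$. From a state of $B$, the chain stays in $B$ until the end of the next window with probability at least $(1-\zeta)^{2\ell}$. While it stays there, the conditional mean of $u_b(X_t)$ given the past is within $\zeta$ of $\alpha$.

Apply Azuma's inequality to the conditionally centred $u_b(X_t)$, and to their products with $u_a(X_{t-1})$. For small $\zeta$, the probability of staying in $B$ without making that window flat is at most $Ce^{-c\ell}$, with $c,C$ independent of $\zeta$. We can thus fix $\zeta$ so that a visit to $B$ makes the next window flat with conditional probability at least $e^{-\eta L}$.

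Regard the first visit to $B$ in a window as a trial, and treat even and odd windows separately. Within one parity, each trial is decided before the next begins. By (7), the first $\lceil ke^{2\eta L}\rceil$ trials produce more than $3k$ flat windows, except on an event that may be discarded. Hence on $T_{n,k}$ the total time spent in $B$ is at most
$$C\ell ke^{2\eta L}\le ke^{3\eta L}=ne^{-(1-3\eta)L}.$$

*At least $k_0$ rows almost avoid $B$.* By (12), each class now contains a state outside $B$ that is visited at least $cn/M$ times. Put $\lambda=e^{-(1-4\eta)L}$. If $p(i,B)>\lambda$, the expected number of elements of $B$ among the first $cn/M$ successors of $i$ is at least $cke^{4\eta L}/M$. By (7), we may discard the event that this number is at most $ke^{3\eta L}$ for some such $i\notin B$.

What remains is the event that $k_0$ rows give mass at most $\lambda$ to a set of at least $(1-\eta)k$ states. By (8), its prior probability is at most
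$$2^kk^{k_0}\big(2e^k\lambda^{(1-\eta)k/2}\big)^{k_0}.$$
This proves the proposition when $L$ is large. □

The two remaining lemmas are proved in Appendix A.

**Lemma 7** *$P_0$-a.s., for large $n$,*
$$\log\frac{q_k}{g_0}(X_1^n)\ge-\frac{D_0}2\log n-\frac{k-k_0}4\log\frac nk-Ck-C\log\log n$$
*in each of the following cases:*

*(a) $k=k_0$, even if some true means coincide;*

*(b) the i.i.d. model, simultaneously for $k_0\le k\le cn$;*

*(c) the HMM model, with $k_0=1$ and $k$ fixed.*

**Lemma 8** *For every $x_1^n$, one has $q_k\le2e\,q_{(n+1)^2}$ if $k\ge(n+1)^2$, and*
$$\log\frac{q_{k_0}}{q_k}\le\frac{k_0}2\,k\log\frac nk+Ck\quad\text{if }k_0<k\le n.$$

*End of the proof of Theorem 2.* For each $i$, the process $\mathbb 1_{T_{2^i,k}}\,(q_k/g_0)(X_1^n)$, $n\ge2^i$, is a nonnegative $P_0$-martingale with mean $Q_k(T_{2^i,k})$. It ever exceeds $k^2i^2$ times its mean with probability at most $(ki)^{-2}$. Let $n'$ be the largest power of 2 not exceeding $n$. By the Borel–Cantelli lemma, a.s. for large $n$ and all $k$,
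$$\log\frac{q_k}{g_0}(X_1^n)\le\log Q_k(T_{n',k})+2\log k+C\log\log n.\tag{19}$$
With Lemma 7(a), this gives
$$\Lambda_n(k)\ge-\log Q_k(T_{n',k})-\frac{D_0}2\log n-2\log k-C\log\log n.\tag{20}$$

(ii) Take $\lambda=(k/n)^{1/2-\eta}$ in Proposition 4. For $k\le\delta n$ and $\delta$ small, this gives $Q_k(T_n)\le2(k/n)^{(1/4-\eta)k}$. If $K$ is a large constant and $K\le k\le\delta n$, the last three terms of (20) total at most $\eta k\log(n/k)$ in absolute value. This proves (ii) in that range, after adjusting $\eta$ and $\delta$. For the finitely many $k_0<k<K$, use Proposition 5 in (20).

(iii) Proposition 5 with $k=k_0$, together with (19), gives $\log(q_{k_0}/g_0)\le-(D_0/2+o(1))\log n$. Subtract the bound of Lemma 7(b) or (c). The errors are absorbed because $k\le(k_0+1)(k-k_0)$ and $r_n(k)\ge c\log n$.

(iv) The lower bound follows from Proposition 6 and (20), and the upper bound from Lemma 8.

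(i) For $k<k_0$ some class is empty, so (12) and (20) give $\Lambda_n(k)\ge cn$. For $k_0<k\le\delta n$, use (ii) with $\eta=1/8$. For $\delta n<k\le(n+1)^2$, Proposition 4 with a small constant $\lambda$ gives $Q_k(T_n)\le e^{-k}+e^{-cn}$, hence $\Lambda_n(k)\ge cn$. Lemma 8 extends this to all larger $k$. Since $r_n(k)\le n$, the lower bounds follow.

For $k\le n$, the upper bound follows from Lemma 8. For $k>n$ we have $r_n(k)\ge cn$. Each $m_{Z_t}$ has density $w$ under $Q_k$, so Jensen's inequality gives
$$\log q_k(X_1^n)\ge\sum_t\int w(m)\log f_m(X_t)\,dm\ge-C\sum_t(1+X_t^2)\ge-Cn$$
eventually a.s. As $q_{k_0}\le C^n$, we conclude that $\Lambda_n(k)\le Cn$. □

## 3 Application to order identification

The mixture estimator of CGG is
$$\widehat k_n^{\rm MIX}=\arg\min_{k\ge1}\{-\log q_k(X_1^n)+\mathrm{pen}(n,k)\}.$$
We allow the penalty to have either sign. Fix integers $K_n\to\infty$ with $K_n=o(n)$, and for $\beta\ge0$ put
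$$\mathrm{pen}_\beta(n,k)=-\beta\,\bar k\log(n/\bar k),\qquad\bar k=\min(k,K_n).$$
The number $K_n$ only caps the reward. The minimization still runs over all $k\ge1$.

**Theorem 9 (minimal penalty)** *Assume (H), in either model and either example.*

*(a) Suppose that $\sup_k[\mathrm{pen}(n,k_0)-\mathrm{pen}(n,k)]=o(n)$. Suppose also that, for some $\beta<1/4$ and all large $n$,*
$$\mathrm{pen}(n,k)-\mathrm{pen}(n,k_0)\ge-\beta\,r_n(k)\quad\text{for all }k>k_0.$$
*Then $\widehat k_n^{\rm MIX}=k_0$ eventually $P_0$-a.s. This applies to the zero penalty, to every penalty that is nondecreasing in $k$ and $o(n)$ for each $k$, and to $\mathrm{pen}_\beta$ for $\beta<1/4$.*

*(b) With $\mathrm{pen}_\beta$ and $\beta>1/4$, the true order eventually fails to minimize the criterion, $P_0$-a.s. This holds for every $P_0$ in the i.i.d. model, and for every $P_0$ of order one in the HMM model.*

*Proof.* (a) Choose $\eta<1/4-\beta$. By Theorem 2(ii), $k_0$ eventually beats every $k$ in $(k_0,\delta n]$ strictly. For all other $k\ne k_0$, Theorem 2(i) gives $\Lambda_n(k)\ge cn$, which dominates the difference of penalties.

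The conditions are clear for nondecreasing penalties. For $\mathrm{pen}_\beta$, note that $K_n\log(n/K_n)=o(n)$. Moreover, since $r_n$ is increasing on $[k_0,\infty)$,
$$\bar k\log(n/\bar k)-k_0\log(n/k_0)\le r_n(\bar k)\le r_n(k).$$

(b) By Theorem 2(iii), $\Lambda_n(k_0+1)\le(1/4+o(1))\log n$. Passing from $k_0$ to $k_0+1$ lowers the penalty by $(\beta+o(1))\log n$. □

Theorem 6 of CGG does not ask for distinct means. The next example shows that a result like Theorem 9 must do so, or impose some similar restriction.

**Proposition 10** *In both examples there is an irreducible aperiodic HMM of order 39, in which four states share a mean, such that $q_{40}/q_{39}\to\infty$ a.s.*

*Proof.* Take states $A_1,\dots,A_4$ with a common mean, forming a class $*$. Take states $B_1,\dots,B_4$ and $S_1,\dots,S_{31}$, each with its own mean. The transitions are:

- $A_i\to B_i$ with probability 1;
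- $B_i\to A_i$ and $B_i\to S_1$, each with probability $1/2$;
- $S_l\to S_{l+1}$ (cyclically) with probability $1/2$, and $S_l\to A_i$ with probability $1/8$ for each $i$.

There are 167 positive entries, so $D_0=(39^2+167)/2=844$.

The same process has a 40-state representation. Add a state $A_0$ to class $*$, send each $S_l$ to $A_0$ in place of $A_1,\dots,A_4$, and send $A_0$ to a uniformly chosen $B_i$. This chain is irreducible and aperiodic with 78 positive entries, so its value of $D_0$ is $(40^2+78)/2=839$. Lemma 7(a) gives $q_{40}/g_0\ge n^{-839/2-o(1)}$.

Define $T_n$ for the 36 distinct means, with $F_{ab}$ the stationary probabilities of pairs of classes. Add the analogous conditions on the products $u_a(X_{t-2})u_*(X_{t-1})u_b(X_t)$. Let $\theta$ have $k\le39$ states. Outside an event of probability $O(e^{-c\log^2n})$, uniformly in $\theta$ and the initial law, $T_n$ implies (9), (10) and the analogue of (10) for triples, with $\lambda=\varepsilon$. By Azuma's inequality we may also assume that $N_{ij}=N_ip_{ij}+O(n\varepsilon)$, and that each triple $(i,j,l)$ occurs $N_{ij}p_{jl}+O(n\varepsilon)$ times.

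Put $U_{aj}=n^{-1}\sum_{\gamma_i=a}N_{ij}$ and $V_{jb}=\sum_{\gamma_l=b}p_{jl}$. Let $M_{ab}$ be the stationary probability of the word $(a,*,b)$. Then
$$\sum_{\gamma_j=*}U_{aj}V_{jb}=M_{ab}+O(\varepsilon).$$
Now $M_{B_ib}$ is positive for $b=B_i$ and zero otherwise. So some state $l_i$ of class $*$ has $U_{B_il_i}\ge c$, and therefore $V_{l_iB_i}=1-O(\varepsilon)$. The four states $l_i$ are distinct, and the 35 other classes are nonempty. Thus $k=39$ and those classes are singletons. In particular, the order is 39.

It follows that $U_{al_i}=M_{aB_i}+O(\varepsilon)$ for all $a$. With (9) and (10), this puts $\mathbf p$ and the 35 unshared means within $O(\varepsilon)$ of their true values, up to relabelling. These parameters have prior mass $O(\varepsilon^{844-4})$. The argument for (19) then gives $q_{39}/g_0\le n^{-840/2+o(1)}$. □

Our results on order identification concern the mixture estimator only, not penalized maximum likelihood. In the HMM model, outside cases (iii) and (iv), Theorem 2 determines $\Lambda_n(k)$ only up to constant factors.

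## A Proofs of Lemmas 3, 7 and 8

*Proof of Lemma 3.* In **PE**, put $y=e^{-m/(2k_0)}$. For $0\le l\le2k_0$, the bounded function $x\mapsto(1-l/(2k_0))^x$ has mean $y^l$. So every polynomial in $y$ of degree at most $2k_0$ is of the form $\bar\varphi$ with $\varphi$ bounded. Take $\bar\psi=C\prod_a(y-y_a)^2$, where $y_a$ corresponds to $m_a^0$.

In **GE**, put $H(m)=e^{m^2/(4\sigma^2)}$. Combinations of derivatives of the $N(0,\sigma^2)$ density give $\bar\varphi=R/H$ for any polynomial $R$. Let $R$ have degree less than $2k_0$ and match $H$ and $H'$ at the $m^0_a$. The interpolation remainder formula gives
$$H(m)-R(m)\ge c\prod_a(m-m_a^0)^2,$$
because $H^{(2k_0)}\ge H^{(2k_0)}(0)>0$. As $R/H\to0$ at infinity, $\bar\psi=C(1-R/H)$ is suitable.

In both examples, Hermite interpolation gives $u_a,v_a$ with
$$\bar u_a(m^0_b)=\bar v_a'(m^0_b)=\mathbb 1\{a=b\},\qquad\bar u_a'(m^0_b)=\bar v_a(m^0_b)=0.$$
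Taylor's formula gives the stated bounds near the true means, and boundedness gives them elsewhere. □

*Proof of Lemma 7.* We begin with a reduction. Suppose that, for each $\theta$ in a set $B_n$, there is a process with densities $\tilde g_\theta$ such that $g_\theta\ge c\tilde g_\theta$ for all lengths up to $n$, and $E_0[(g_0/\tilde g_\theta)(X_1^n)]\le H$. Let $\tilde q$ be the average of $\tilde g_\theta$ under $\nu_k(\cdot\mid B_n)$. Then $g_0/\tilde q$ is a $P_0$-submartingale, with mean at most $H$ by Jensen's inequality. By Doob's inequality,
$$\min_{t\le n}\frac{q_k}{g_0}(X_1^t)\ge\frac{c\,\nu_k(B_n)}{Hk^2\log^2n}$$
except with probability $(k\log n)^{-2}$. These probabilities are summable over $k$ and dyadic $n$. So it suffices to construct $B_n$ with
$$H\le e^{Ck},\qquad\nu_k(B_n)\ge c^k\rho^{D_0+(k-k_0)/2},\qquad\text{where }\rho=\sqrt{k/n}.$$

Fix a compact interval $J\subset\mathbb M$ containing the true means in its interior, and put $f=f_{m_1^0}$. For $m\in J$, the ratios $f_m/f$, $f/f_m$ and $|\partial_mf_m|/f$ are at most $Ce^{C|x|}$. Also $f$ has all exponential moments.

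Let $K,K'$ be positive combinations, of total mass at most 1, of products of $\ell$ densities with means in $J$. Suppose their means differ by at most $\rho$, and their weights by at most $\rho$ in total. Bounding $|K-K'|$ above and $K'$ below by means of these ratios gives
$$\int\frac{(K-K')^2}{K'}\le\frac{C^\ell\rho^2}{\int K'},\tag{A.1}$$
where $C$ depends only on $J$ and the emission family.

(b) Let $B_n$ require the following. The first $k_0$ means and the first $k_0$ renormalized weights are within $\rho$ of the truth. The other means lie in $J$, and the other weights total at most $\rho$.

For $k>k_0$, this total is Beta$((k-k_0)/2,k_0/2)$ and independent of the renormalized weights. This gives the required prior mass. With $\tilde g_\theta=g_\theta$, inequality (A.1) gives $H\le(1+C\rho^2)^n\le e^{Ck}$. The case $k=k_0$ is (a) for the i.i.d. model.

(a) In the HMM model, let $B_n$ require all coordinates to be within $\rho$ of the truth, and the $e_1$ entries with $\chi(b)\ne\chi(a)+1$ to be at most $1/n$. Its mass is at least
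$$c\rho^{k_0}\rho^{e_+-k_0}\rho^{e_0/2}n^{-e_1/2}\ge c\rho^{D_0}.$$
Define $\tilde g_\theta$ by deleting these $e_1$ entries, renormalizing the rows and starting from state 1. Then $g_\theta\ge k_0^{-1}(1-k_0/n)^n\tilde g_\theta$.

Choose a multiple $\ell$ of $\kappa$ such that $(\mathbf p^0)^\ell$ is positive on pairs of states of phase 0. Reveal the hidden state every $\ell$ steps. For given endpoints, the joint density of the $\ell$ observations and the final state is a combination as in (A.1), of mass at least $c$. So the two transition kernels satisfy $\int K^2/K'\le1+C\rho^2$, after summing over the final state. Iterating, and then forgetting the revealed states, gives $H\le(1+C\rho^2)^{\lceil n/\ell\rceil}\le C$.

(c) Let $b>0$ be a small constant. Let $B_n$ require $|m_1-m_1^0|\le\rho$ and, for $i,j\ge2$,
$$m_j\in J,\qquad\rho/2\le p_{1j}\le\rho,\qquad b/(2k)\le p_{ij}\le b/k.$$
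Its mass is at least $c\rho^{1+(k-1)/2}$. The stationary law $\pi'$ of $\mathbf p$ satisfies $1-\pi_1'\le2k\rho$, and $\pi_j'\le(1+4b)p_{1j}$ for $j\ge2$. For large $n$ we therefore have
$$p_{ij}=(1-4b)\pi_j'+4bR_{ij},$$
where $R$ is stochastic and $\pi'R=\pi'$.

Let $\tilde g_\theta$ be the density of the stationary process, so that $g_\theta\ge\tilde g_\theta/k$. This process is a concatenation of independent blocks. A block has length $\ell$ with probability $(1-4b)(4b)^{\ell-1}$. Given $\ell$, it contains a state other than 1 with probability at most $2k\rho\ell$.

Cut the true i.i.d. process into blocks with the same law of lengths. By (A.1), a block of length $\ell$ has $\int K^2/K'\le1+C^\ell\rho^2$, with $C$ independent of $b$. For small $b$ the average over $\ell$ is $1+O(\rho^2)$. Since $n$ blocks cover $X_1^n$, we get $H\le C$. □

*Proof of Lemma 8.* Given the partition $\Pi$ of the times according to the value of $Z_t$, the law of $X_1^n$ under $Q_k$ does not depend on $k$. In the HMM model, a partition of $\{0,\dots,n\}$ into $b$ parts has probability
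$$Q_k(\Pi)=c(\Pi)\,k^{b-1-n}\prod_{l<b}\Big(1-\frac lk\Big)\prod_i\prod_{l<N_i}\Big(1+\frac{2l}k\Big)^{-1},$$
where $c(\Pi)$ does not depend on $k$. For $k\ge(n+1)^2$, the products together lie in $[1/(2e),1]$. The factor $k^{b-1-n}$ is nonincreasing in $k$. This proves the first claim. In the i.i.d. model, partition $\{1,\dots,n\}$; the formula then has the power $k^{b-n}$, and its last factor is a single product over $l<n$.

For a path $z$ with values in $[k_0]$, the HMM model gives
$$\frac{Q_{k_0}(z)}{Q_k(z)}=\frac k{k_0}\prod_{i\le k_0}\prod_{l<N_i}\frac{k+2l}{k_0+2l}.$$
The logarithm of each inner product is at most
$$\log k+\sum_{l=1}^n\log\Big(1+\frac k{2l}\Big)\le\frac k2\log\frac nk+Ck.$$
In the i.i.d. model there is a single such product. Keeping only these paths in $q_k$ proves the second claim. □

## B A lemma for periodic chains

**Lemma 11** *In the setting of Proposition 5, outside an event of $Q_k$-probability $O(ne^{-\log^2n})$, conditions (10) and (11) with $\lambda=\varepsilon$ imply (15).*

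*Proof.* There is nothing to prove if $\kappa=1$. Let $N_{ij}^l$ and $N_i^l$ be the counts restricted to times $t\equiv l$. Put $y(i,l)=N_i^l/N_i$, with $0/0=0$.

Apply (7) to the successor lists of the chain $(Z_t,t\bmod\kappa)$, with a union bound over their lengths. Outside an event of the stated probability,
$$\tfrac12N_i^lp_{ij}-\log^2n\le N_{ij}^l\le2N_i^lp_{ij}+\log^2n$$
for all $i,j,l$. Summing over $l$ and eliminating $p_{ij}$ gives
$$\tfrac14y(i,l)N_{ij}-C\log^2n\le N_{ij}^l\le4y(i,l)N_{ij}+C\log^2n.\tag{B.1}$$

By the pigeonhole principle, there is $\alpha\in\{32^{-h}/2:0\le h\le k\kappa\}$ such that $y$ takes no value in $[\alpha/32,\alpha)$. Let $S=\{y\ge\alpha\}$. Give each edge $(i,l)\to(j,l+1)$ the weight $N_{ij}$, and let $W_{\rm out}$ and $W_{\rm in}$ be the total weights leaving and entering $S$. These count the crossings made by the $\kappa$ shifted paths $(Z_t,t+l)$. Hence $|W_{\rm out}-W_{\rm in}|\le\kappa$.

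By (B.1), the unshifted path leaves $S$ at least $\alpha W_{\rm out}/4-C\log^2n$ times. It enters $S$ at most $\alpha W_{\rm in}/8+C\log^2n$ times. The numbers of exits and entrances differ by at most one, so $W_{\rm out}\le C\log^2n$.

Finally, (11) and $N_{j_a}\ge cn$ give $y(j_a,\chi(a))\ge1-C\varepsilon$ for every $a$. If $\chi(b)\ne\chi(a)+1$, then for large $n$ the edge $(j_a,\chi(a))\to(j_b,\chi(a)+1)$ leaves $S$. Thus $N_{j_aj_b}\le W_{\rm out}$. □

## References

Bickel, P. J., Ritov, Y. and Rydén, T. (1998). Asymptotic normality of the maximum-likelihood estimator for general hidden Markov models. *Ann. Statist.*, **26** 1614–1635.

Billingsley, P. (1961). Statistical methods in Markov chains. *Ann. Math. Statist.*, **32** 12–40.

Chambaz, A., Garivier, A. and Gassiat, E. (2009). A minimum description length approach to hidden Markov models with Poisson and Gaussian emissions. Application to order identification. *J. Statist. Plann. Inference*, **139** 962–977.

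Chambaz, A. and Rousseau, J. (2008). Bounds for Bayesian order identification with application to mixtures. *Ann. Statist.*, **36** 938–962.

Chen, Y., Fuh, C.-D. and Kao, C.-L. M. (2024). Determine the number of states in hidden Markov models via marginal likelihood. Preprint.

Csiszár, I. and Shields, P. C. (2000). The consistency of the BIC Markov order estimator. *Ann. Statist.*, **28** 1601–1619.

Davisson, L. D., McEliece, R. J., Pursley, M. B. and Wallace, M. S. (1981). Efficient universal noiseless source codes. *IEEE Trans. Inform. Theory*, **27** 269–279.

Douc, R., Moulines, E. and Rydén, T. (2004). Asymptotic properties of the maximum likelihood estimator in autoregressive models with Markov regime. *Ann. Statist.*, **32** 2254–2304.

Gassiat, E. and Boucheron, S. (2003). Optimal error exponents in hidden Markov models order estimation. *IEEE Trans. Inform. Theory*, **49** 964–980.

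Gassiat, E. and Rousseau, J. (2014). About the posterior distribution in hidden Markov models with unknown number of states. *Bernoulli*, **20** 2039–2075.

Gassiat, E. and van Handel, R. (2013). Consistent order estimation and minimal penalties. *IEEE Trans. Inform. Theory*, **59** 1115–1128.

Gassiat, E. and van Handel, R. (2014). The local geometry of finite mixtures. *Trans. Amer. Math. Soc.*, **366** 1047–1072.

Han, Y., Jiang, T. and Wu, Y. (2024). Prediction from compression for models with infinite memory, with applications to hidden Markov and renewal processes. *Proceedings of COLT 2024*.

Jacquet, P. and Szpankowski, W. (2004). Markov types and minimax redundancy for Markov sources. *IEEE Trans. Inform. Theory*, **50** 1393–1402.

Lehéricy, L. (2019). Consistent order estimation for nonparametric hidden Markov models. *Bernoulli*, **25** 464–498.

Leroux, B. G. (1992). Maximum-likelihood estimation for hidden Markov models. *Stochastic Process. Appl.*, **40** 127–143.

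Mendes, E. F. (2026). Consistent order selection under non-identifiability and dependence. arXiv:2609.23220.

Rissanen, J. (1996). Fisher information and stochastic complexity. *IEEE Trans. Inform. Theory*, **42** 40–47.

Rousseau, J. and Mengersen, K. (2011). Asymptotic behaviour of the posterior distribution in overfitted mixture models. *J. R. Stat. Soc. B*, **73** 689–710.

Shtarkov, Y. M. (1987). Universal sequential coding of single messages. *Probl. Inform. Transm.*, **23** 175–186.

Takeuchi, J. and Barron, A. R. (2024). Asymptotically minimax regret by Bayes mixtures. Preprint.

Watanabe, S. (2009). *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press.

Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.*, **48** 1981–2007.

Xie, Q. and Barron, A. R. (2000). Asymptotic minimax regret for data compression, gambling, and prediction. *IEEE Trans. Inform. Theory*, **46** 431–445.
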